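# THE S-PROCEDURE WITH MATRIX MULTIPLIERS AND DUALITY RELATIONS FOR FOUR HERMITIAN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermitian forms $F,G_1,\dots,G_m$ are given on $\mathbf C^n$. One asks for a certificate that $F(x)>0$ at every nonzero $x$ with $G_1(x)\geqslant0,\dots,G_m(x)\geqslant0$. By the work of Fradkov and Yakubovich, numerical multipliers provide one for $m\leqslant2$; for $m=3$ they may not. We prove that for $m\leqslant4$ this positivity is equivalent to the existence of positive semidefinite matrices $T_j$, of some order $s$, such that $F\otimes I_s-\sum G_j\otimes T_j$ has fewer than $s$ nonpositive eigenvalues. No regularity is needed. Equality constraints are allowed, with no sign condition on their multipliers. The order $s$ is bounded in terms of the relative margin of positivity, independently of $n$. The assertion is false for five constraints, and its nonstrict analogue is false for three equalities. For arbitrary $m$ it holds with the count of eigenvalues replaced by positivity on a special subspace. We deduce duality without a gap for problems on the unit sphere with at most four constraints, and for their nonhomogeneous counterparts under a condition at infinity.

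Bibliography: 17 titles.

## Introduction

We take up the problem studied by Fradkov and Yakubovich [1], and begin by recalling it. Let $F,G_1,\dots,G_m$ be bounded Hermitian forms on a complex Hilbert space $X\ne0$. We identify forms with selfadjoint operators. Each $G_j$ defines a constraint, either $G_j(x)\geqslant0$ or $G_j(x)=0$, and a vector satisfying all the constraints is called *feasible*. Put

$$S(x,\tau)=F(x)-\sum_{j=1}^m\tau_jG_j(x),\tag{0.1}$$

where $\tau_j\geqslant0$ for inequalities and $\tau_j\in\mathbf R$ for equalities. The S-procedure is lossless when the following conditions are equivalent:

$$F(x)\geqslant0\quad\text{for all feasible }x,\tag{0.2}$$

$$\exists\tau:\quad S(x,\tau)\geqslant0\quad\forall x\in X.\tag{0.3}$$

The main theorem of [1] gives this equivalence for two regular constraints, on any complex linear space; see also [2], [3]. For three constraints it fails.

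Later work has gone in three directions. First, numerical multipliers suffice under additional hypotheses: definiteness and dimension conditions for one more form [4], [5], or shift invariance for any number of forms [7], [8]. An exact test for whether they suffice with three constraints is given in [6]. Second, in finite dimension strict inequalities can be certified by multipliers that are polynomials in all the coordinates of $x$ [9], [10]. These certificates are forms on high symmetric powers of $X$. Third, there are topological criteria for the inconsistency of quadratic systems [11], [12].

Here we keep the multipliers independent of $x$, but allow them to be matrices. A *multiplier of order $s$* is a tuple $T=(T_1,\dots,T_m)$ of Hermitian $s\times s$ matrices, with $T_j\geqslant0$ for the inequalities. On $X\otimes\mathbf C^s$ consider

$$S(T)=F\otimes I_s-\sum_{j=1}^mG_j\otimes T_j.\tag{0.4}$$

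For a Hermitian form $A$, let $\mu_k(A)$ be the infimum, over $k$-dimensional subspaces, of the maximum of $A$ on their unit spheres. In finite dimension this is the $k$th smallest eigenvalue.

Let $d_j(x)$ be the violation of the $j$th constraint: $\max(0,-G_j(x))$ for an inequality and $|G_j(x)|$ for an equality. For unit vectors $x$ and $v$,

$$S(T)(x\otimes v)=F(x)-\sum G_j(x)T_j(v)\leqslant F(x)+\sum\|T_j\|\,d_j(x).\tag{0.5}$$

The subspace $x\otimes\mathbf C^s$ has dimension $s$, so the right-hand side is an upper bound for $\mu_s(S(T))$. Hence the second of the following conditions implies the first:

$$\exists\varepsilon>0:\quad F(x)\geqslant\varepsilon\quad\text{whenever }|x|=1\text{ and all }d_j(x)\leqslant\varepsilon,\tag{0.6}$$

$$\exists s\ \exists T\text{ of order }s:\quad\mu_s(S(T))>0.\tag{0.7}$$

If $\dim X<\infty$, then by compactness (0.6) says just that $F(x)>0$ for all feasible $x\neq0$. For $s=1$, condition (0.7) is the strict form of (0.3).

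Higher orders give more. The Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ define forms on $\mathbf C^2$ with no common nontrivial zero. No combination $\sum\tau_j\sigma_j$ is positive definite, but $\sum\sigma_j\otimes\sigma_j$ has eigenvalues $-3,1,1,1$, so that $\mu_2>0$.

Our main result (Theorem 1.1) is that (0.6) and (0.7) are equivalent for $m\leqslant4$, with an order independent of $\dim X$. Four is the largest such number. In §2 we obtain a weaker certificate, also of order independent of $\dim X$, for every $m$. Nonhomogeneous functionals are treated in §3 and duality in §4.

Two limitations should be noted. The inequality must be strict, as an example in §4 shows. Also, although a given $T$ is checked by computing the inertia of one matrix, the search for $T$ is not a convex problem, and we claim no efficient algorithm for it.

## §1. The losslessness of the matrix S-procedure for Hermitian forms (four constraints)

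The proof rests on two lemmas. The first yields a closed surface of numerical multipliers, each of which leaves only one negative square. The second converts such a surface into a single matrix multiplier. Cohomology is taken with rational coefficients. The sets to which it is applied are compact and semialgebraic, so the Čech and singular theories agree.

**LEMMA 1.1.** *Let $\Lambda\subset\mathbf R^m$ be compact and semialgebraic, and let $Q_\lambda=Q_0+\sum\lambda_jQ_j$ be Hermitian forms on $\mathbf C^n$. Suppose that for each $x\neq0$ the set $\{\lambda\in\Lambda:Q_\lambda(x)\geqslant0\}$ is nonempty and contractible. Suppose also that either $m\leqslant4$, or $\Lambda$ is the unit sphere of $\mathbf R^5$ and some $Q_\lambda$, $\lambda\in\Lambda$, has at least three negative eigenvalues.*

*Let $Z_j$ be the set of $\lambda\in\Lambda$ for which $Q_\lambda$ has at most $j$ negative eigenvalues. Then either $Z_0\ne\varnothing$, or the negative eigenlines of $Q_\lambda$ form a line bundle $L$ over $Z_1$ with $c_1(L)\neq0$ in $H^2(Z_1)$. For $m\leqslant2$ the first alternative holds.*

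REMARK. The spectral sequence below is a Hermitian version of the one used by Agrachev and Lerario [11]. For three real forms, loops of combinations with one negative eigenvalue play a similar part in the work of Blekherman and Dunbar [12].

PROOF. Put

$$B=\{(\lambda,[x])\in\Lambda\times\mathbf{CP}^{n-1}:Q_\lambda(x)\geqslant0\},$$

and let $h$ denote the hyperplane class of $\mathbf{CP}^{n-1}$ and its pullbacks. The projection $B\to\mathbf{CP}^{n-1}$ is onto and has contractible fibres. By the Vietoris–Begle theorem, $h^{n-1}\ne0$ in $H^{2n-2}(B)$.

Now consider the other projection $\pi:B\to\Lambda$. Let $Q_\lambda$ have $r$ negative eigenvalues, and write $x=x_++x_-$ according to its nonnegative and negative spectral subspaces. The homotopy $x_++tx_-$ retracts $\pi^{-1}(\lambda)$ onto a projective subspace of dimension $n-1-r$; the fibre is empty if $r=n$.

By proper base change, the sheaves $R^i\pi_*\mathbf Q$ vanish for odd $i$. For $0\leqslant q\leqslant n-1$, the section $h^q$ generates every stalk of $R^{2q}\pi_*\mathbf Q$, and these stalks are nonzero exactly on the closed set $Z_{n-1-q}$. So this sheaf is the constant sheaf on that set, extended by zero. The Leray spectral sequence therefore has

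$$E_2^{p,2q}=H^p(Z_{n-1-q}),\qquad E_2^{p,2q+1}=0.$$

Its terms of total degree $2n-2$ are the groups $H^{2j}(Z_j)$, $0\leqslant j\leqslant n-1$, and they cannot all vanish.

By Alexander duality, a compact subset of $\mathbf R^d$ has no cohomology in degrees $\geqslant d$. For $m\leqslant2$ this leaves only $H^0(Z_0)$, so $Z_0\ne\varnothing$. Under either hypothesis of the lemma it gives $H^{2j}(Z_j)=0$ for $j\geqslant2$. In the spherical case we use that $Z_2$ is a proper subset of the sphere, and so embeds in $\mathbf R^4$.

Suppose that $Z_0=\varnothing$. Then $n\geqslant2$ and $H^{2n-2}(B)=E_\infty^{2,2n-4}$. The only differential that could end at this place starts at $E_2^{0,2n-3}=0$. Thus $E_\infty^{2,2n-4}$ is a subspace of $H^2(Z_1)$.

The same holds for the corresponding term in the spectral sequence of $B'=\pi^{-1}(Z_1)\to Z_1$, and restriction from $B$ to $B'$ induces the identity of $H^2(Z_1)$. It follows that $h^{n-1}\ne0$ on $B'$.

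Over $Z_1$ we have $\mu_1(Q_\lambda)<0\leqslant\mu_2(Q_\lambda)$. Hence $L$ is a line bundle, and the homotopy above retracts $B'$ onto the projectivization of $L^\perp$, a bundle of rank $n-1$. If $c_1(L)=0$, then $c(L^\perp)=c(L)^{-1}=1$. The relation

$$h^{n-1}+c_1(L^\perp)h^{n-2}+\dots+c_{n-1}(L^\perp)=0$$

then gives $h^{n-1}=0$ on $B'$, a contradiction. ∎

Let $\Sigma$ be a closed connected oriented Riemannian surface of genus $g$, regarded as a Riemann surface with canonical bundle $K$. For each $s>2g$ fix a holomorphic line bundle $E$ of degree $s+g-1$. Give it a Hermitian metric for which $E\otimes K^{-1}$ has constant curvature. This curvature is proportional to the degree $s-g+1>s/2$.

We use two classical facts. By the Riemann–Roch theorem, the space $\mathcal H_s$ of holomorphic sections of $E$ has dimension $s$. By the Kodaira–Hörmander estimate [15, Chapter VIII], the orthogonal projection $\Pi$ onto $\mathcal H_s$ satisfies, in the $L^2$ norms,

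$$\|f-\Pi f\|^2\leqslant C_\Sigma s^{-1}\|\bar\partial f\|^2\tag{1.1}$$

for every smooth section $f$. Here and below $C_\Sigma$ denotes constants depending only on $\Sigma$. Applied to each coordinate, (1.1) holds for sections of $\mathbf C^n\otimes E$ with the same constant.

For a continuous family $\Phi_t$, $t\in\Sigma$, of Hermitian forms on $\mathbf C^n$, define a form on $\mathbf C^n\otimes\mathcal H_s$ by

$$[\Phi](\psi)=\int_\Sigma\Phi_t(\psi(t))\,dt.$$

The map $\Phi\mapsto[\Phi]$ is linear, preserves order, and takes the identity to the identity. For a continuous map $\tau:\Sigma\to\mathbf R^m$ we have

$$[S(\tau(\cdot))]=S(T),\qquad T_j(v)=\int_\Sigma\tau_j(t)|v(t)|^2dt,\quad v\in\mathcal H_s.\tag{1.2}$$

The matrices $T_j$ do not depend on the forms, and $T_j\geqslant0$ if $\tau_j\geqslant0$.

**LEMMA 1.2.** *Let $p(t)$, $t\in\Sigma$, be orthogonal projections of rank one in $\mathbf C^n$, Lipschitz in the operator norm with constant $\kappa$. If the line bundle $\operatorname{im}p$ has negative degree, then for all $s>2g$*

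$$\mu_s(-[p])\geqslant-C_\Sigma\kappa^2/s.$$

REMARK. The map $\Phi\mapsto[\Phi]$ is Berezin–Toeplitz quantization. The proof follows the usual way of quantizing a vector bundle [13]. That a Chern number shifts the rank of an approximate projection is also familiar from almost commuting matrices [14].

PROOF. We may assume that $p$ is smooth. Indeed, mollify $p$ in charts, patch by a partition of unity, and take the spectral projection for the eigenvalue near $1$. This approximates $p$ uniformly, preserves the degree, and increases $\kappa$ by a factor depending only on $\Sigma$.

The bundle $H=\ker p$ has rank $n-1$ and degree at least $1$. The operator $(1-p)\bar\partial$ defines a holomorphic structure on $H\otimes E$. By Riemann–Roch its kernel $V$ satisfies

$$\dim V\geqslant\deg H+(n-1)(s+g-1)+(n-1)(1-g)\geqslant(n-1)s+1.$$

If $f\in V$, then $pf=0$ and $\bar\partial f=p\,\bar\partial f=-(\bar\partial p)f$. By (1.1),

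$$\|f-\Pi f\|^2\leqslant\delta\|f\|^2,\qquad\delta=C_\Sigma\kappa^2/s.$$

If $\delta\geqslant1$, the assertion follows from $[p]\leqslant1$. Otherwise $\Pi$ is injective on $V$, so $\Pi V$ has codimension at most $s-1$ in $\mathbf C^n\otimes\mathcal H_s$.

For nonzero $f\in V$, the sine of the angle between $f$ and $\psi=\Pi f$ is at most $\sqrt\delta$. Since $pf=0$,

$$[p](\psi)=\|p\psi\|^2\leqslant\min_{\alpha\in\mathbf C}\|\psi-\alpha f\|^2\leqslant\delta\|\psi\|^2.$$

Every $s$-dimensional subspace contains a nonzero vector of $\Pi V$, and the lemma follows. ∎

**LEMMA 1.3.** *Under the hypotheses of Lemma 1.1 there is a constant $C$ such that, for every $s\geqslant1$, some Hermitian matrices $T_j$ of order $s$ satisfy*

$$\mu_s\Big(Q_0\otimes I_s+\sum Q_j\otimes T_j\Big)\geqslant-C/s.$$

*Moreover $T_j\geqslant0$ for each $j$ such that $\lambda_j\geqslant0$ on $\Lambda$.*

PROOF. If there is a point $\lambda\in Z_0$, take $T_j=\lambda_jI_s$. Otherwise $c_1(L)$ is nonzero on some integral homology class of $Z_1$.

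A compact semialgebraic set has a triangulation whose realization map is $C^1$ on each closed simplex [16]. Every two-dimensional integral class of a finite complex is represented by a simplicial map from a closed oriented surface. Choosing a component and an orientation, we get a Lipschitz map $\lambda:\Sigma\to Z_1$ along which $L$ has negative degree.

The projection onto a simple eigenline depends smoothly on the matrix, so the projection $p(t)$ onto $L_{\lambda(t)}$ is Lipschitz. Also $Q_{\lambda(t)}\geqslant-Mp(t)$ for some $M>0$. Define $T_j$ from $\lambda_j(t)$ as in (1.2) and apply Lemma 1.2. For the finitely many $s\leqslant2g$, take $T=0$ and enlarge $C$. ∎

Let $\Lambda_\rho$ be the box of numerical multipliers with $|\tau_j|\leqslant\rho$, where $\tau_j\geqslant0$ for the inequalities. Then

$$\max_{\tau\in\Lambda_\rho}S(x,\tau)=F(x)+\rho\sum d_j(x).\tag{1.3}$$

**THEOREM 1.1.** *Let $F,G_1,\dots,G_m$ be bounded Hermitian forms on a complex Hilbert space $X$, and let $m\leqslant4$. Then (0.6) and (0.7) are equivalent. In particular, if $\dim X<\infty$, then $F$ is positive at all nonzero feasible vectors if and only if, for some $s$ and some multiplier $T$ of order $s$, the matrix $S(T)$ has fewer than $s$ nonpositive eigenvalues.*

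*Suppose further that the forms have norm at most $1$ and that (0.6) holds with a given $\varepsilon\leqslant1$. Then $\mu_s(S(T))\geqslant\varepsilon/4$ for some $T$ in a finite list that depends only on $\varepsilon$ and on the number and types of the constraints. For $m\leqslant2$ one can take $s=1$.*

PROOF. We have seen that (0.7) implies (0.6). After scaling all the forms by a common factor, it remains to prove the second paragraph.

Put $\rho=2/\varepsilon$ and $M=2+m\rho$. By (0.6) and (1.3),

$$\max_{\tau\in\Lambda_\rho}S(x,\tau)\geqslant\varepsilon\quad\text{for }|x|=1.\tag{1.4}$$

Divide $\Lambda_\rho$ into equal cubes of side at most $\varepsilon/(8m)$. On each cube $S(\tau)$ varies by at most $\varepsilon/8$ in norm.

There are finitely many unions $P$ of these cubes. For each of them fix finitely many Lipschitz maps $\tau:\Sigma\to P$, from closed connected oriented Riemannian surfaces, whose classes generate $H_2(P;\mathbf Z)$. Take each surface with both orientations. Our list consists of the vertices of the cubes, as multipliers of order $1$, and of the multipliers (1.2) associated with these maps. The order $s$ of the latter will be chosen below.

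First let $\dim X<\infty$. If $\mu_1(S(\tau))\geqslant\varepsilon/4$ at some vertex, we are done. Otherwise $\mu_1(S(\tau))<\varepsilon/2$ throughout $\Lambda_\rho$. Apply Lemma 1.1 to $Q_\tau=S(\tau)-\varepsilon$. The sets in its hypothesis are convex, and they are nonempty by (1.4). Since $Z_0=\varnothing$, we must have $m\geqslant3$ and $c_1(L)\neq0$ on $Z_1$.

Let $P$ be the union of the cubes meeting $Z_1$. On $P$,

$$\mu_1(S(\tau))<\varepsilon/2,\qquad\mu_2(S(\tau))\geqslant3\varepsilon/4.$$

So the projection $p(\tau)$ onto the lowest eigenline is smooth near $P$. The first-order perturbation formula gives $\|\partial p/\partial\tau_j\|\leqslant4/\varepsilon$ on $P$. Moreover,

$$S(\tau)\geqslant3\varepsilon/4-Mp(\tau),\qquad\tau\in P.$$

The bundle $\operatorname{im}p$ extends $L$, so its rational Chern class on $P$ is nonzero. It therefore has negative degree along one of our fixed maps $\tau:\Sigma\to P$. The Lipschitz constant of $p\circ\tau$ is bounded by a number $\kappa$ depending only on $\varepsilon$ and that map. By (1.2) and Lemma 1.2,

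$$\mu_s(S(T))\geqslant3\varepsilon/4-MC_\Sigma\kappa^2/s.$$

We choose $s$ so large that this is at least $\varepsilon/4$ for all the fixed maps. This choice does not involve $X$ or the forms.

Now let $X$ be arbitrary, and suppose that every $T$ in the list fails. For each such $T$, of order $s$, there is an $s$-dimensional subspace on whose unit sphere $S(T)<\varepsilon/4$. The $X$-components of the vectors of all these subspaces span a finite-dimensional space $X_0$. The restrictions of the forms to $X_0$ contradict the case already proved. ∎

REMARK. The theorem is false for five constraints, even for regular inequalities. Let $x=(u,w)\in\mathbf C^2\oplus\mathbf C^2$, let $q_1,\dots,q_4$ be the matrices $I_2,i\sigma_1,i\sigma_2,i\sigma_3$, and put

$$\Gamma_a(x)=2\operatorname{Re}\langle q_au,w\rangle\quad(a\leqslant4),\qquad\Gamma_5(x)=|u|^2-|w|^2.$$

For a unit vector $u$, the vectors $q_au$ form an orthonormal basis of $\mathbf C^2$ over $\mathbf R$. Hence $\Gamma=(\Gamma_1,\dots,\Gamma_5)$ maps the unit sphere onto the unit sphere of $\mathbf R^5$; it is the Hopf map. For all Hermitian matrices $R_a$ of order $s$,

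$$\mu_s\Big(\sum\Gamma_a\otimes R_a\Big)\leqslant0.\tag{1.5}$$

Indeed, let $V_-$ and $V_+$ be the nonpositive and nonnegative spectral subspaces of $R_5$. The form in (1.5) is nonpositive on $(\mathbf C^2\oplus0)\otimes V_-$ and on $(0\oplus\mathbf C^2)\otimes V_+$. One of these spaces has dimension at least $s$.

Let $e_0,\dots,e_5$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbf R^5$. Take $F=e_0\cdot\Gamma-|x|^2/10$ and the constraints $G_j=-e_j\cdot\Gamma\geqslant0$, $1\leqslant j\leqslant5$. They hold strictly when $\Gamma(x)=e_0$. The simplex has inradius $1/5$, so $\max_{0\leqslant j\leqslant5}e_j\cdot y\geqslant1/5$ for $|y|=1$. Thus $F\geqslant1/10$ at all feasible unit vectors. Yet (1.5) gives $\mu_s(S(T))\leqslant-1/10$ for every multiplier.

The basis of [1] is a convexity theorem for the joint range of Hermitian forms. The set

$$\mathcal W=\{(A_1(x),\dots,A_k(x)):x\in\mathbf C^n,\ |x|=1\}$$

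is convex for $k\leqslant2$, and for $k=3$ when $n\geqslant3$ [4]. For larger $k$ it need not be convex. Matrix multipliers describe it exactly for two more forms.

**THEOREM 1.2.** *Let $A_1,\dots,A_k$ be Hermitian forms on $\mathbf C^n$, where either $k\leqslant4$, or $k=5$ and $n\geqslant5$. Then $y\in\mathcal W$ if and only if*

$$\mu_s\Big(\sum(A_j-y_jI_n)\otimes T_j\Big)\leqslant0$$

*for all $s$ and all Hermitian matrices $T_j$ of order $s$.*

PROOF. Put $G_j=A_j-y_jI_n$ and $F=0$, and regard all the constraints as equalities. Necessity follows from (0.5). For $k\leqslant4$, sufficiency is Theorem 1.1.

Let $k=5$ and let $\varepsilon=\operatorname{dist}(y,\mathcal W)>0$. On the unit sphere of $\mathbf R^5$ put $Q_\lambda=\sum\lambda_jG_j-\varepsilon$. For each $x\ne0$, the set where $Q_\lambda(x)\geqslant0$ is a point or a closed cap smaller than a hemisphere. Since $n\geqslant5$, one of $Q_\lambda$ and $Q_{-\lambda}$ has at least three negative eigenvalues. Lemma 1.3 gives $\mu_s(\sum G_j\otimes T_j)\geqslant\varepsilon-C/s$, which is positive for large $s$. ∎

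REMARK. By (1.5), the assertion fails for $k=5$, $n=4$. It also fails for $k=6$ in every dimension $n\geqslant4$: take $A_j=\Gamma_j\oplus0$ for $j\leqslant5$, $A_6=0\oplus I_{n-4}$, and $y=0$.

## §2. The matrix S-procedure for any number of constraints

Call a subspace $N\subset X\otimes\mathbf C^s$ *absorbing* if for every $x\in X$ it contains $x\otimes v$ for some $v\neq0$. By (0.5), if $S(T)$ has a positive lower bound on an absorbing subspace, then (0.6) holds. Every subspace of codimension less than $s$ is absorbing, and by §1 these subspaces suffice exactly for $m\leqslant4$. With other absorbing subspaces the restriction on $m$ disappears.

**THEOREM 2.1.** *For all $m$ and $0<\varepsilon\leqslant1$ there is a number $s(m,\varepsilon)$ with the following property. Let $F,G_1,\dots,G_m$ be Hermitian forms of norm at most $1$ on a complex Hilbert space, satisfying (0.6) with this $\varepsilon$. Then, for some multiplier $T$ of order at most $s(m,\varepsilon)$, we have $S(T)\geqslant\varepsilon/4$ on an absorbing subspace.*

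REMARK. The point of the theorem is that the order does not depend on $\dim X$. In finite dimension, and without that bound, it is a statement of the type of [9], [10]. The proof uses sums of mutually orthogonal vectors, in the spirit of [7], [8], and the integral computation behind the quantum de Finetti theorem [17].

PROOF. Keep $\rho$, $M$ and the cubes from the proof of Theorem 1.1, so that (1.4) holds. Let $\tau^1,\dots,\tau^l$ be the vertices, and put $\delta=\varepsilon/8$ and $r=(m+2)l$. For a closed subspace $W$, let $\nu_W(\tau)$ be the infimum of $S(w,\tau)$ over its unit vectors; it is $+\infty$ if $W=0$.

Start with a closed hyperplane $W$. As long as $W\neq0$ has a closed subspace $W'$ of codimension at most $r$ with $\nu_{W'}(\tau^i)>\nu_W(\tau^i)+\delta$ for some $i$, replace $W$ by $W'$. None of the numbers $\nu_W(\tau^i)$ decreases, and their finite values lie in $[-M,M]$. So there are at most $2Ml/\delta+1$ steps. For the final $W$, the dimension $k\geqslant1$ of $U=W^\perp$ is bounded in terms of $m$ and $\varepsilon$.

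We claim that for each unit vector $u\in U$ there is $\tau\in\Lambda_\rho$ with $S(\tau)\geqslant\varepsilon/2$ on $X_u=\mathbf Cu+W$. If $W=0$, this is (1.4). Otherwise, by the minimax theorem, it suffices to prove that

$$\max_{\tau\in\Lambda_\rho}\sum_aS(x_a,\tau)\geqslant\varepsilon/2\tag{2.1}$$

for every finite family $x_a\in X_u$ with $\sum|x_a|^2=1$. A unitary recombination of the $x_a$ preserves these sums, so we may assume that $x_a\in W$ for $a\geqslant2$. Put $t=1-|x_1|^2$.

Choose unit vectors $w_1,\dots,w_l\in W$ successively, with $S(w_i,\tau^i)\leqslant\nu_W(\tau^i)+2\delta$. Require $w_i$ to be orthogonal to $x_1,w_1,\dots,w_{i-1}$ with respect to the inner product and all $m+1$ forms. This imposes at most $r$ linear conditions, so the stopping rule makes the choice possible.

Apply (1.4) to the unit vectors $x_1+\sum\sqrt{t\alpha_i}\,w_i$, where $\alpha$ is any probability vector. The minimax theorem then gives $\tau\in\Lambda_\rho$ such that

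$$S(x_1,\tau)+tS(w_i,\tau)\geqslant\varepsilon\quad\text{for all }i.$$

If $\tau^i$ is a vertex of a cube containing $\tau$, then $S(w_i,\tau)\leqslant\nu_W(\tau)+4\delta$. Hence

$$\sum_aS(x_a,\tau)\geqslant S(x_1,\tau)+t\nu_W(\tau)\geqslant\varepsilon/2.$$

This proves (2.1) and the claim.

Passing to a nearby vertex, we find $\tau^i$ with $S(\tau^i)\geqslant3\varepsilon/8$ on $X_u$. For each $i$ this condition on $u$ is closed. The first suitable vertex $\tau(u)$ is therefore a measurable function of $u$.

Let $\operatorname{Sym}^dU$ be the $d$th symmetric power, of dimension $s_d=\binom{d+k-1}{k-1}$. Let $du$ be the invariant probability measure on the unit sphere of $U$. By Schur's lemma,

$$s_d\int|\langle v,u^{\otimes d}\rangle|^2du=|v|^2,\qquad v\in\operatorname{Sym}^dU.\tag{2.2}$$

Define a multiplier of order $s_d$ and a subspace of $X\otimes\operatorname{Sym}^dU$ by

$$T_j(v)=s_d\int\tau_j(u)|\langle v,u^{\otimes d}\rangle|^2du,\qquad N=\operatorname{Sym}^{d+1}U\oplus(W\otimes\operatorname{Sym}^dU).$$

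Every $x$ belongs to some $X_u$, and then $x\otimes u^{\otimes d}\in N$. So $N$ is absorbing.

For $\psi=\psi_1+\psi_2\in N$, let $\psi(u)\in X$ be its partial inner product with $u^{\otimes d}$. Then

$$S(T)(\psi)=s_d\int S(\psi(u),\tau(u))\,du.$$

Let $q(u)$ be the projection onto $X_u^\perp$. Formula (2.2), used for $d$ and for $d+1$, gives

$$s_d\int|q(u)\psi(u)|^2du=\Big(1-\frac{s_d}{s_{d+1}}\Big)|\psi_1|^2\leqslant\frac kd|\psi|^2.$$

The form $S(\tau(u))-3\varepsilon/8$ has norm at most $M$ and is nonnegative on $X_u$. Its value at any $y$ is therefore at least $-2M|y|\,|q(u)y|$. By the Cauchy–Schwarz inequality, $S(T)\geqslant3\varepsilon/8-2M\sqrt{k/d}$ on $N$. It remains to take $d=\lceil k(16M/\varepsilon)^2\rceil$. ∎

## §3. The losslessness of the matrix S-procedure for quadratic functionals

From now on $\dim X<\infty$.

DEFINITION. A *quadratic functional* is a function $F(x)=A(x)+\operatorname{Re}b(x)+c$, where $A$ is a Hermitian form, $b$ is linear and $c$ is real. As in [1], we associate with it the Hermitian form

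$$F'(x,\xi)=A(x)+\operatorname{Re}[b(x)\bar\xi]+c|\xi|^2$$

on $X\oplus\mathbf C$.

Let $F,G_1,\dots,G_m$ be quadratic functionals with leading forms $A,A_1,\dots,A_m$. Write $S'(T)$ for (0.4) formed from $F'$ and the $G_j'$. We shall use the following condition at infinity:

$$A(x)>0\text{ for every }x\ne0\text{ that satisfies the constraints with }A_j\text{ in place of }G_j.\tag{3.1}$$

It holds, for example, if $A$ is positive definite or if some $A_j$ is negative definite.

**THEOREM 3.1.** *Let $m\leqslant4$ and assume (3.1). Then $F(x)>0$ for all feasible $x$ if and only if $\mu_s(S'(T))>0$ for some $s$ and some multiplier $T$ of order $s$.*

PROOF. For $\xi\neq0$ we have $F'(x,\xi)=|\xi|^2F(x/\xi)$, and likewise for the $G_j'$. For $\xi=0$ these forms reduce to $A$ and the $A_j$. By (3.1), positivity of $F$ on its feasible set is therefore equivalent to positivity of $F'$ at all nonzero vectors feasible for the $G_j'$. Apply Theorem 1.1. ∎

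REMARK. Condition (3.1) is necessary for the existence of such a $T$, by (0.5). It does not follow from the positivity of $F$. For example, on $X=\mathbf C$ take $F=5-|x|^2$ and the three constraints $1+\operatorname{Re}(e^{2\pi ij/3}x)\geqslant0$, which define a triangle in the disc $|x|\leqslant2$.

## §4. The connection of the matrix S-procedure with duality in extremal problems

For Hermitian forms $F,G_1,\dots,G_m$ put

$$\gamma=\min\{F(x):x\text{ feasible},\ |x|=1\},\qquad\gamma_s=\sup_{T\text{ of order }s}\mu_s(S(T)),$$

with $\gamma=+\infty$ if there is no feasible unit vector. Thus $\gamma_1$ is the ordinary Lagrangian bound.

**THEOREM 4.1.** *Let $\dim X<\infty$ and $m\leqslant4$. Then*

$$\gamma=\sup_s\gamma_s=\lim_{s\to\infty}\gamma_s.\tag{4.1}$$

*In particular, (0.2) is equivalent to $\sup_s\gamma_s\geqslant0$.*

*Suppose also that $\gamma<\infty$ and that, at each minimizer $x$, the vectors $G_jx$ with $G_j(x)=0$ are linearly independent over $\mathbf R$. Then $\gamma-\gamma_s\leqslant C/s$, where $C$ depends on the forms.*

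PROOF. By (0.5), $\gamma_s\leqslant\gamma$. Suppose that, for some $c$ and $\rho$,

$$F(x)+\rho\sum d_j(x)\geqslant c\quad\text{for }|x|=1.\tag{4.2}$$

By (1.3), Lemma 1.3 applies to $Q_\tau=S(\tau)-c$ on $\Lambda_\rho$, and gives $\gamma_s\geqslant c-C/s$. For each $c<\gamma$, compactness of the sphere yields (4.2) with a large $\rho$. This proves (4.1).

Under the independence hypothesis, the active constraints define a submersion on the sphere near each minimizer. Every unit vector $x$ sufficiently close to the compact set of minimizers is then within distance $C'\sum d_j(x)$ of a feasible unit vector. Since $F$ is Lipschitz, (4.2) holds with $c=\gamma$ in an open neighborhood of that set when $\rho$ is large.

On the compact complement of this neighborhood, $F>\gamma$ wherever $\sum d_j=0$. So (4.2) with $c=\gamma$ holds there too after $\rho$ is increased. ∎

REMARK. The rate $1/s$ is best possible, and the supremum in (4.1) need not be attained. On $\mathbf C^2\oplus\mathbf C^2$ take

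$$F=|w|^2-|u|^2,\qquad G_j=\sigma_j(u)+\sigma_j(w)=0,\quad j=1,2,3.$$

Since $\sum\sigma_j(u)^2=|u|^4$, every feasible vector has $|u|=|w|$. Orthogonal vectors $u,w$ of equal length are feasible, so $\gamma=0$. For $|x|=1$ the vectors $G_jx$ are orthonormal over $\mathbf R$. We show that

$$\gamma_s=-1/s.$$

Put $D=-\sum\sigma_j\otimes T_j$, so that $S(T)=(D-1)\oplus(D+1)$, and let $\eta=-\mu_s(S(T))\geqslant0$. Let $a$ and $b$ be the numbers of eigenvalues of $D$ below $1-\eta$ and below $-1-\eta$, respectively. Then $b\leqslant a$ and $a+b\leqslant s-1$.

Let $V$ consist of those $v\in\mathbf C^s$ for which $\mathbf C^2\otimes v$ is orthogonal to the $b$ lowest eigenvectors of $D$. Its dimension $s'$ satisfies

$$s'\geqslant s-2b\geqslant a-b+1\geqslant1.$$

The compression of $D$ to $\mathbf C^2\otimes V$ has trace zero. It has no eigenvalue below $-1-\eta$, and at most $a-b\leqslant s'-1$ eigenvalues below $1-\eta$. Therefore

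$$0\geqslant(s'+1)(1-\eta)-(s'-1)(1+\eta)=2-2s'\eta,$$

and $\eta\geqslant1/s$.

Equality holds for $T_j=-2J_j/s$, where the $J_j$ are the angular momentum matrices of spin $(s-1)/2$. Indeed, by the Clebsch–Gordan decomposition, $D$ then has the eigenvalue $1-1/s$ with multiplicity $s+1$ and the eigenvalue $-1-1/s$ with multiplicity $s-1$.

Thus, already for three equalities, the inequality in Theorem 1.1 must be strict, and the order must depend on $\varepsilon$.

Finally, condition (3.1) is unaffected when a constant is subtracted from $F$. Applying Theorem 3.1 to $F-c$ gives the nonhomogeneous duality relation.

**THEOREM 4.2.** *Let $F,G_1,\dots,G_m$, $m\leqslant4$, be quadratic functionals on a finite-dimensional complex space, satisfying (3.1). Then*

$$\inf_{x\text{ feasible}}F(x)=\sup\Big\{c:\ \mu_s\Big((F-c)'\otimes I_s-\sum G_j'\otimes T_j\Big)>0\text{ for some }s\text{ and }T\Big\}.$$
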